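# On topological obstructions to saddle points for nonlinear second-order cone programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** An augmented Lagrangian can have a global saddle point only if all optimal solutions share a multiplier, and multipliers depend on how the constraints are written. We ask when a nonlinear second-order cone program can be rewritten so that a global saddle point exists. We give a necessary and sufficient condition for smooth problems that are nondegenerate at their solutions and satisfy a standard boundedness assumption. The rewritten problem must use the same variables and be nondegenerate at the solutions, but the number and sizes of its cones are free. The condition consists of a local estimate, a count of multiplier ranks, and the triviality of certain vector bundles. If the solution set is connected and all cones have dimension 1, 2, 3, 5 or 9, then a global saddle point can be created whenever a local one can be created at each solution. In every other dimension this fails for a quartic problem with one cone constraint.

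**Keywords** Local and global saddle points · Augmented Lagrangian · Second-order cone · Reformulation · Parallelizable spheres

**Mathematics Subject Classification** 90C26 · 90C46 · 55R25

## 1 Introduction

The second-order cone in $\mathbb R^{m+1}$ is
$$\mathcal K_{m+1}=\{z=(z^0,\bar z)\in\mathbb R\times\mathbb R^m \mid \|\bar z\|\le z^0\},$$
with $\mathcal K_1=\mathbb R_+$. We study the nonlinear second-order cone program (NSOCP)
$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\in Q_j:=\mathcal K_{m_j+1},\ \ j=1,\dots,J,\qquad h(x)=0,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$, $g_j:\mathbb R^n\to\mathbb R^{m_j+1}$ and $h:\mathbb R^n\to\mathbb R^l$ are smooth, that is, of class $C^\infty$.

A global saddle point of the augmented Lagrangian certifies optimality without convexity. Its existence was studied by Rockafellar [15] for nonlinear programs and by Shapiro and Sun [16] for cone constraints. For (1), Zhou and Chen [18] obtained local saddle points from a second-order sufficient condition. They obtained global ones, with multiple solutions allowed, when a single multiplier gives a local saddle point at every solution. Dolgopolik [5,6,7] developed results of this type into a localization principle, which is necessary and sufficient for a given formulation. He also noted that two solutions with disjoint multiplier sets exclude a global saddle point [6]. Hang, Mordukhovich and Sarabi [11] showed that the second-order sufficient condition characterizes quadratic growth of the augmented Lagrangian.

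These results keep the constraint functions fixed. However, multiplying a constraint by a positive function changes its multiplier and leaves the feasible set alone. So is the lack of a common multiplier a property of the problem, or only of the way it is written? The closest earlier idea we know is the $p$th power reformulation, used by Li and Sun [14] to create saddle points in nonlinear programming. We know of no result that decides whether *some* reformulation has a global saddle point. Topology is used in [4] for a different purpose, namely to prove hidden convexity from continuous families of Lagrangian optimizers.

We answer the question under assumptions (A1) and (A2) below, for reformulations in the sense of Definition 1.2.

- Theorem 2.1 characterizes local saddle points at nondegenerate solutions. Unlike the second-order conditions in [5,6,16,18], it leaves no gap between necessity and sufficiency.
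- Theorem 3.1 determines when a local saddle point can be created.
- Theorem 4.1 determines when a global one can be created by cone automorphisms. The topological obstruction is a homotopy class.
- Theorem 4.2, the main result, does the same for all reformulations. The topological obstruction is now a vector bundle, and it vanishes under strict complementarity.

The constructions use the solution set, so these are existence results and not algorithms.

We close this section with notation. The cone $\mathcal K_2$ is a rotation of $\mathbb R_+^2$, and splitting it does not change the augmented Lagrangian. We therefore assume $m_j\ne1$ in every problem considered. Put $g=(g_1,\dots,g_J)$, $\mathcal K=\prod_jQ_j$ and $e=(1,0)$. Let $F$, $S^*$ and $f^*$ be the feasible set, the solution set and the optimal value. For $y=(\lambda,\mu)$, let
$$L(x,y)=f(x)+\langle\mu,h(x)\rangle-\langle\lambda,g(x)\rangle,$$
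$$\Phi_c(x,z,y)=L(x,y)+\langle\lambda,z\rangle+\tfrac c2\big(\|g(x)-z\|^2+\|h(x)\|^2\big).$$
The augmented Lagrangian of [18] is
$$\mathcal L_c(x,y)=\min_{z\in\mathcal K}\Phi_c(x,z,y),\tag{2}$$
and the minimum is attained at the projection $z=\Pi_{\mathcal K}(g(x)-\lambda/c)$.

The Jordan product is $\lambda\circ z=(\langle\lambda,z\rangle,\lambda^0\bar z+z^0\bar\lambda)$. For $z$ in a second-order cone $Q$, put $D(z)=Q\cap z^\perp$. This set is $Q$ if $z=0$, a ray if $z\in\partial Q\setminus\{0\}$, and $\{0\}$ otherwise. Its span is $\{\lambda\mid\lambda\circ z=0\}$. Both notations are applied blockwise on $\mathcal K$. A feasible point $x$ is *nondegenerate* [1,2] if
$$\nabla g(x)^T\lambda=\nabla h(x)^T\mu,\quad \lambda\circ g(x)=0\quad\Longrightarrow\quad(\lambda,\mu)=0.$$
We use two assumptions, of which the first is that of [18].

**(A1)** $S^*\neq\emptyset$, $f$ is bounded below, and for some $\varepsilon>0$ the set $\{x\mid f(x)\le f^*+\varepsilon,\ \|h(x)\|\le\varepsilon,\ \operatorname{dist}(g(x),\mathcal K)\le\varepsilon\}$ is bounded.

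**(A2)** Every point of $S^*$ is nondegenerate.

**Definition 1.1** A pair $(x^*,y^*)$ is a *global* (respectively *local*) *saddle point* of (1) if, for some $c>0$,
$$\mathcal L_c(x^*,y)\le\mathcal L_c(x^*,y^*)\le\mathcal L_c(x,y^*)$$
for all $y$ and all $x\in\mathbb R^n$ (respectively all $x$ near $x^*$).

We need the following results of [18, Theorems 2.1, 3.1 and 4.1].

**(Z1)** At a local saddle point, $\mathcal L_c(x^*,y^*)=f(x^*)$.

**(Z2)** Under (A1), if $(x,y^*)$ is a local saddle point for every $x\in S^*$, then these pairs are global saddle points.

**(Z3)** If $(x^*,y^*)$ is a global saddle point, then so is $(x,y^*)$ for every $x\in S^*$.

**Definition 1.2**

(a) A *reformulation* of (1) is a problem of the same form, with smooth data $\tilde f,\tilde g,\tilde h$ on $\mathbb R^n$, that has feasible set $F$, satisfies $\tilde f=f$ on $F$, and is nondegenerate on $S^*$. The numbers of cones and equations and the sizes of the cones are arbitrary.

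(b) A *rescaling* of (1) is a problem with data $\tilde f=f+\langle\eta,h\rangle$, $\tilde g_j=A_jg_j$ and $\tilde h=h$. Here $\eta:\mathbb R^n\to\mathbb R^l$ and $A_j:\mathbb R^n\to\operatorname{Aut}(Q_j)$ are smooth, and $\operatorname{Aut}(Q_j)$ is the group of linear automorphisms of $Q_j$.

Without a constraint qualification in (a) the question is trivial. Indeed, append the redundant constraint $f(x)-f^*\ge0$ with multiplier $1$, and set all other multipliers to zero. Then $L\equiv f^*$, and we have a global saddle point.

## 2 On local saddle points

We first recall the usual reduction [1,2]. Let $x^*$ be feasible and put $\xi(z)=z^0-\|\bar z\|$. Let $\Xi(z)$ list the vectors $z_j$ for which $g_j(x^*)=0$ and the numbers $\xi(z_j)$ for which $g_j(x^*)\in\partial Q_j\setminus\{0\}$. Nondegeneracy means that $(\Xi\circ g,h)$ has a surjective derivative at $x^*$. Consequently, at a nondegenerate point $x$, the dual of the tangent cone $T_F(x)$ is
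$$T_F(x)^*=\{\nabla g(x)^T\lambda-\nabla h(x)^T\mu\mid\lambda\in D(g(x)),\ \mu\in\mathbb R^l\}.\tag{3}$$
In particular, a nondegenerate local solution has a unique multiplier.

Define the residual
$$R(x,y)=\big(\|\nabla_xL(x,y)\|^2+\|\lambda\circ g(x)\|^2\big)^{1/2}.$$
Near a nondegenerate point, the quadratic part $M(x)$ of $R(x,\cdot)^2$ is uniformly positive definite. Hence nearby feasible points are nondegenerate, the minimizer $\hat y(x)=(\hat\lambda(x),\hat\mu(x))$ of $R(x,\cdot)$ is smooth, and
$$R(x,y)^2=R(x,\hat y(x))^2+\langle M(x)(y-\hat y(x)),\,y-\hat y(x)\rangle.\tag{4}$$
Such least-squares multiplier estimates go back to Fletcher [9]. Fukuda, Silva and Fukushima [10] used them to build exact penalties for NSOCP.

For a local solution $x^*$ and feasible $x$ near it, put $\rho(x)=\sqrt{f(x)-f(x^*)}$. A quantity is $O(\rho)$ if its norm is at most a constant times $\rho(x)$ for all *feasible* $x$ near the point or compact set under discussion.

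**Lemma 2.1** *Let $x^*$ be a nondegenerate local solution. For feasible $x$ near $x^*$, there are a feasible point $x'$, chosen using only $F$ and $f|_F$, and a vector $y'=(\lambda',\mu')$ such that*
$$\lambda'\in D(g(x')),\qquad\nabla_xL(x',y')=x-x'=O(\rho),\qquad y'-\hat y(x)=O(\rho).$$
*Moreover, $R(x,\hat y(x))=O(\rho)$, and $\hat y(x^*)$ is the multiplier at $x^*$.*

*Proof* Let $x^*$ minimize $f$ on $F\cap\mathbb B(x^*,\delta)$, where the ball is closed. Let $x'$ minimize $f+\frac12\|\cdot-x\|^2$ on this set. Then
$$\tfrac12\|x'-x\|^2\le f(x)-f(x')\le\rho(x)^2.$$
For $x$ near $x^*$, the point $x'$ is therefore interior to the ball and nondegenerate. Let $y'$ be its multiplier for this auxiliary problem. Then $R(x',y')=\|x-x'\|=O(\rho)$. By (4), both $y'-\hat y(x')$ and $R(x',\hat y(x'))$ are $O(\rho)$. Since $\hat y$ and $R(\cdot,\hat y(\cdot))$ are locally Lipschitz, we may replace $x'$ by $x$ in these two estimates. Taking $x=x^*$ gives the last claim. □

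**Theorem 2.1** *Let $x^*$ be a nondegenerate local solution of (1). For any $y^*=(\lambda^*,\mu^*)$, the following are equivalent.*

(a) *$(x^*,y^*)$ is a local saddle point.*

(b) *$R(x,y^*)=O(\rho)$.*

(c) *$\hat y(x)-y^*=O(\rho)$.*

*Proof* Statements (b) and (c) are equivalent by (4) and Lemma 2.1. Each implies that $y^*$ is the multiplier at $x^*$.

(a)⇒(b). By (Z1), there are $c,\delta>0$ with $\Phi_c(\cdot,\cdot,y^*)\ge f(x^*)$ on $\mathbb B(x^*,\delta)\times\mathcal K$. For feasible $x\in\mathbb B(x^*,\delta/2)$, put $\varphi=\Phi_c(\cdot,g(x),y^*)-f(x^*)$. Then $\varphi\ge0$ on $\mathbb B(x^*,\delta)$, $\varphi(x)=\rho(x)^2$ and $\nabla\varphi(x)=\nabla_xL(x,y^*)$.

Choose a Lipschitz constant $\kappa$ for $\nabla\varphi$ on the ball, independent of $x$ and so large that $x-\nabla\varphi(x)/\kappa$ stays in the ball. Evaluating $\varphi$ at that point gives $\|\nabla_xL(x,y^*)\|^2\le2\kappa\rho(x)^2$.

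Next let $z$ attain the minimum in (2) for $y=y^*$. Strong convexity in $z$ gives $\frac c2\|g(x)-z\|^2\le\rho(x)^2$. Optimality gives $(\lambda^*+c(z-g(x)))\circ z=0$. Hence $\lambda^*\circ g(x)=O(\rho)$.

(b)⇒(a). Let $(x,z)\in\mathbb R^n\times\mathcal K$ be near $(x^*,g(x^*))$, and put $w=\|(g(x)-z,h(x))\|$. The constants $C$ below are independent of $x$, $z$ and $c$. Since $(\Xi\circ g,h)$ is a submersion, there is $x^+$ with
$$\Xi(g(x^+))=\Xi(z),\qquad h(x^+)=0,\qquad\|x^+-x\|\le Cw.$$
This point is feasible. Put $\zeta=g(x^+)$ and $r=R(x^+,y^*)$. Then $\|\zeta-z\|\le Cw$. We claim that
$$|\langle\lambda_j^*,z_j-\zeta_j\rangle|\le C(rw+w^2)\quad\text{for all }j.\tag{5}$$
If $g_j(x^*)=0$, then $z_j=\zeta_j$. If $g_j(x^*)$ is interior, then $\lambda_j^*=0$.

In the remaining case, $\lambda_j^*=\alpha(1,-u)$ with $\alpha\ge0$ and $\|u\|=1$. The second component of $\lambda_j^*\circ\zeta_j$ is $\alpha(\bar\zeta_j-\zeta_j^0u)$, so
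$$\|\lambda_j^*-\alpha\nabla\xi(\zeta_j)\|=\alpha\left\|\frac{\bar\zeta_j}{\|\bar\zeta_j\|}-u\right\|\le\frac{2\alpha\|\bar\zeta_j-\zeta_j^0u\|}{\zeta_j^0}\le Cr.$$
Also, $\xi(z_j)=\xi(\zeta_j)$ gives $|\langle\nabla\xi(\zeta_j),z_j-\zeta_j\rangle|\le Cw^2$. This proves (5).

Taylor's formula gives $L(x,y^*)\ge L(x^+,y^*)-C(rw+w^2)$. By (b), for some fixed $\epsilon>0$,
$$L(x^+,y^*)+\langle\lambda^*,\zeta\rangle=f(x^+)\ge f(x^*)+\epsilon r^2.$$
Together with (5), these estimates yield
$$\Phi_c(x,z,y^*)\ge f(x^*)+\epsilon r^2-Crw+\big(\tfrac c2-C\big)w^2.$$
Fix $c$ so large that the right side is always at least $f(x^*)$. As $x\to x^*$, the minimizer in (2) tends to $\Pi_{\mathcal K}(g(x^*)-\lambda^*/c)=g(x^*)$. Thus $\mathcal L_c(x,y^*)\ge f(x^*)$ near $x^*$. Finally, taking $z=g(x^*)$ in (2) gives $\mathcal L_c(x^*,y)\le f(x^*)$ for all $y$. □

**Example 2.1** Minimize $x_1^{2b}+x_1^ax_2$ subject to $x_2=0$, where $a,b\ge2$ are integers. The data have the same derivatives up to order two at the origin for all $a,b$. Here $\hat\mu(x)=-x_1^a$ and $\rho(x)=|x_1|^b$. So the origin gives a local saddle point exactly when $a\ge b$.

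## 3 On local saddle points of reformulations

From now on (A1) and (A2) are assumed. Thus $S^*$ is compact, and $\hat y$ is smooth near it.

The *rank* of $z\in Q$ is $0$ if $z=0$, is $1$ if $z$ spans an extreme ray, and is $2$ otherwise. It is lower semicontinuous. Let $\mathcal O(z)$ be the set of points of $Q$ with the same rank as $z$. This set is $\{0\}$, $\operatorname{int}Q$ or $\partial Q\setminus\{0\}$. It is a connected submanifold and a single orbit of $\operatorname{Aut}(Q)$, a group closed under transposition [8]. Block $j$ is *active* at $x\in F$ if $D(g_j(x))\ne\{0\}$. Let $P(x)$ be the orthogonal projector onto $\ker\nabla h(x)$.

The first lemma describes what all reformulations have in common.

**Lemma 3.1** *Fix a reformulation. For each feasible $x$ near $S^*$, there is a bijection $\pi_x$ from its active blocks to those of (1) with the following properties.*

(a) *For $j=\pi_x(i)$, there is a rank-preserving linear isomorphism $B_i(x)$ of $D(\tilde g_i(x))$ onto $D(g_j(x))$ such that*
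$$P(x)\nabla\tilde g_i(x)^T\lambda=P(x)\nabla g_j(x)^TB_i(x)\lambda\qquad\forall\lambda\in D(\tilde g_i(x)).\tag{6}$$
*The maps $B_i(x)$ and their inverses are uniformly bounded. Either both cones are rays, or $\tilde g_i(x)=0$, $g_j(x)=0$, $\tilde m_i=m_j\ge2$ and $B_i(x)\in\operatorname{Aut}(Q_j)$.*

(b) *If $\lambda\in D(g(x))$, $\tilde\lambda\in D(\tilde g(x))$ and $\nabla_xL(x,\lambda,\mu)=\nabla_x\tilde L(x,\tilde\lambda,\tilde\mu)$, then $\lambda_{\pi_x(i)}=B_i(x)\tilde\lambda_i$ for all active $i$.*

*Proof* By (3) and nondegeneracy, the largest subspace in $T_F(x)^*$ is the range of $\nabla h(x)^T$. It is likewise the range of $\nabla\tilde h(x)^T$. Thus $P\nabla g^T$ maps $D(g(x))$ isomorphically onto $PT_F(x)^*$, and $P\nabla\tilde g^T$ does the same for $D(\tilde g(x))$. On the span of $D(g(x))$ we have
$$\|P\nabla g^T\lambda\|=\min_\mu\|\nabla g^T\lambda-\nabla h^T\mu\|\ge\epsilon\|\lambda\|,$$
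with $\epsilon>0$ uniform near $S^*$, and similarly for the reformulation. We obtain a linear isomorphism $B(x):D(\tilde g(x))\to D(g(x))$, uniformly bounded together with its inverse.

Both cones are products of rays and second-order cones of dimension at least three. In such a product, the set of nonzero points on extreme rays has one connected component for each factor, and that component generates the factor. Hence $B(x)$ maps factors onto factors. Each factor is a face of its second-order cone, so ranks are preserved. This proves (a).

Since $\tilde f=f$ on $F$, the vector $\nabla\tilde f-\nabla f$ is orthogonal to $T_F(x)$. Thus $P\nabla\tilde f=P\nabla f$. Applying $P$ to the equation in (b) gives $\lambda=B(x)\tilde\lambda$. □

**Lemma 3.2** *Let $A$ be a smooth map from an open set into $\operatorname{Aut}(Q_j)$, and let $\lambda_j^*\in Q_j$. Put $\tilde g_j=Ag_j$ and $\nu_j=A^T\lambda_j^*$. Then, with $C$ locally uniform in $x$,*
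$$\|\nabla\tilde g_j^T\lambda_j^*-\nabla g_j^T\nu_j\|+\|\lambda_j^*\circ\tilde g_j\|\le C\|\nu_j\circ g_j\|.\tag{7}$$
*Moreover, at feasible points, $A^T$ maps $D(\tilde g_j)$ onto $D(g_j)$, and $\nabla\tilde g_j^T=\nabla g_j^TA^T$ on $D(\tilde g_j)$. In particular, every rescaling is a reformulation.*

*Proof* The first difference in (7) equals $\nabla\nu_j^Tg_j$. Let $z\in D(\nu_j(x))$. The nonnegative function $\langle\nu_j(\cdot),z\rangle$ vanishes at $x$, so $\nabla\nu_j(x)^Tz=0$. Also $A(x)z\in D(\lambda_j^*)$, so $\lambda_j^*\circ A(x)z=0$.

These two linear functions of $z$ therefore vanish on the kernel of $z\mapsto\nu_j(x)\circ z$. This kernel has constant dimension, because $\nu_j(x)$ has the rank of $\lambda_j^*$. The nonzero singular values of the map are thus locally bounded away from zero, and (7) follows.

The identity $A^TD(Az)=D(z)$ is immediate. If $\lambda_j^*\in D(\tilde g_j(x))$, then the right side of (7) vanishes at $x$, which gives the formula for the derivative. That formula shows that nondegeneracy is preserved. □

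**Definition 3.1** A point $x^*\in S^*$ is *rank stable* if, near $x^*$,
$$\operatorname{dist}\big(\hat\lambda_j(x),\mathcal O(\hat\lambda_j(x^*))\big)=O(\rho),\qquad j=1,\dots,J.$$

Since $\rho=0$ on $S^*$ and rank is lower semicontinuous, the rank of each $\hat\lambda_j$ is then constant on $S^*$ near $x^*$.

Call a nonempty compact set $S\subset S^*$ a *piece* if its points are rank stable and each $\hat\lambda_j(S)$ lies in a single orbit $\mathcal O_j$. For $x$ near a piece, let $\nu_j(x)$ be the point of $\mathcal O_j$ nearest to $\hat\lambda_j(x)$. Then $\nu$ is smooth and equals $\hat\lambda$ on $S$. By (4) and Lemma 2.1,
$$R\big(x,(\nu(x),\hat\mu(x))\big)=O(\rho)\quad\text{near }S.\tag{8}$$
We want to replace the moving multiplier in (8) by a constant one.

**Definition 3.2** Let $\tilde Q_j$ be a second-order cone, $\lambda_j^*\in\tilde Q_j$, and $\tilde g_j$ a smooth map defined near a piece $S$. These data *straighten* block $j$ near $S$ if the following hold.

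(S1) Near $S$, $\tilde g_j(x)\in\tilde Q_j$ if and only if $g_j(x)\in Q_j$.

(S2) On $S$, $\nabla\tilde g_j^T$ maps $\operatorname{span}D(\tilde g_j)$ injectively into $\nabla g_j^T\operatorname{span}D(g_j)$.

(S3) Near $S$, inequality (7) holds with the $\nu_j$ just defined.

**Lemma 3.3** *Suppose that every block is straightened near a piece $S$. Then the problem with objective $f+\langle\hat\mu,h\rangle$ and constraints $\tilde g_j\in\tilde Q_j$, $h=0$ is nondegenerate on $S$. For every $x\in S$, the pair $(x,(\lambda^*,0))$ is a local saddle point of it. The same holds after adding blocks that are inactive on $S$, with zero multipliers.*

*Proof* By (S1), the feasible set is unchanged near $S$. Nondegeneracy follows from (S2) and (A2). At feasible points the new objective has gradient $\nabla f+\nabla h^T\hat\mu$. Hence (S3) and (8) give
$$\tilde R(x,(\lambda^*,0))\le CR\big(x,(\nu(x),\hat\mu(x))\big)=O(\rho).$$
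Now apply Theorem 2.1. The added blocks affect none of these steps. □

The term $\langle\hat\mu,h\rangle$ is Fletcher's device [9]. Because of it, the equations cause no obstruction below.

**Lemma 3.4** *Let $S$ be a piece and $\lambda_j^*\in\mathcal O_j$. Suppose that $\hat\lambda_j:S\to\mathcal O_j$ is null-homotopic. Then there is a smooth $A_j:\mathbb R^n\to\operatorname{Aut}(Q_j)$, equal to the identity outside a compact set, such that $A_jg_j$ and $\lambda_j^*$ straighten block $j$ near $S$.*

*Proof* The connected manifold $\mathcal O_j$ is a neighborhood retract. So a homotopy on $S$ from the constant $\lambda_j^*$ to $\nu_j$ extends to such a homotopy $H$ on an open set $U\supset S$, and $H$ may be taken smooth [12].

The map $A\mapsto A^T\lambda_j^*$ is a smooth fiber bundle $\operatorname{Aut}(Q_j)\to\mathcal O_j$. By homotopy lifting [17], $H$ has a smooth lift $\tilde H$ with $\tilde H(\cdot,0)=I$. Take a smooth $\chi:\mathbb R^n\to[0,1]$, compactly supported in $U$ and equal to $1$ near $S$. Put $A_j(x)=\tilde H(x,\chi(x))$ on $U$ and $A_j=I$ elsewhere. Then $A_j^T\lambda_j^*=\nu_j$ near $S$, and Lemma 3.2 applies. □

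**Theorem 3.1** *Assume (A1) and (A2). For $x^*\in S^*$, the following are equivalent.*

(a) *$x^*$ is rank stable.*

(b) *Some rescaling has a local saddle point $(x^*,y^*)$.*

(c) *Some reformulation has a local saddle point $(x^*,y^*)$.*

*Proof* For (a)⇒(b), apply Lemmas 3.3 and 3.4 to $S=\{x^*\}$, with $\eta=\hat\mu$ near $x^*$. Lemma 3.2 gives (b)⇒(c).

Assume (c). For feasible $x$ near $x^*$, apply Lemma 2.1 to both problems with the same point $x'$. Using Theorem 2.1 for the reformulation, we obtain
$$\lambda'-\hat\lambda(x)=O(\rho),\qquad\tilde\lambda'-\lambda^*=O(\rho).$$
By Lemma 3.1, $\lambda'_j=B_i(x')\tilde\lambda_i'$ when $j=\pi_{x'}(i)$. Fix $j$ and define $\omega(x)\in Q_j$ as follows.

- If $j$ is inactive at $x'$, or if $\lambda_i^*=0$, put $\omega=0$.
- If $\lambda_i^*\ne0$ and $D(g_j(x'))$ is a ray, put $\omega=\lambda'_j$.
- Otherwise $B_i(x')\in\operatorname{Aut}(Q_j)$, and we put $\omega=B_i(x')\lambda_i^*$.

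In every case $\omega-\hat\lambda_j(x)=O(\rho)$. Moreover, for a fixed $\kappa$ and all feasible $x$ near $x^*$, the vector $\omega$ lies in one of three sets:

- the set $\{0\}$;
- the rank-one vectors with norm in $[1/\kappa,\kappa]$;
- the vectors $B\lambda_i^*$, where $\tilde m_i=m_j$, $\lambda_i^*$ has rank two, $B\in\operatorname{Aut}(Q_j)$ and $\|B\|,\|B^{-1}\|\le\kappa$.

These sets are compact and disjoint, and rank is constant on each. Since $\omega(x)\to\omega(x^*)=\hat\lambda_j(x^*)$, we have $\omega(x)\in\mathcal O(\hat\lambda_j(x^*))$ near $x^*$. This proves (a). □

**Proposition 3.1** *Under (A1) and (A2), a point $x^*\in S^*$ is rank stable in each of the following cases.*

(a) *Strict complementarity holds, that is, $g(x^*)+\hat\lambda(x^*)\in\operatorname{int}\mathcal K$.*

(b) *The ranks of the $\hat\lambda_j$ are constant on $S^*$ near $x^*$, and the quadratic growth condition $\operatorname{dist}(x,S^*)=O(\rho)$ holds near $x^*$.*

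*Proof* (a) In Lemma 2.1, the vectors $\lambda_j'$ and $g_j(x')$ are complementary. So their ranks sum to at most $2$, or to at most $1$ if $m_j=0$. At $x^*$ this bound is attained. By lower semicontinuity, $\lambda_j'\in\mathcal O(\hat\lambda_j(x^*))$ for $x$ near $x^*$.

(b) Compare $\hat\lambda_j(x)$ with its value at a nearest point of $S^*$, using Lipschitz continuity. □

**Example 3.1** Minimize $x_1^6+x_1^2x_2+x_2^2$ subject to $x_2\ge0$. The only solution is the origin, with multiplier $0$. On the line $x_2=0$ we have $\hat\lambda=x_1^2$ and $\rho=|x_1|^3$. So no reformulation has a local saddle point at the origin.

## 4 On global saddle points

If $m_j\ge2$, $x\in S^*$ and $\hat\lambda_j(x)$ has rank one, write
$$\hat\lambda_j(x)=\hat\lambda_j^0(x)\,(1,u_j(x)),\qquad u_j(x)\in\mathbb S^{m_j-1}.$$
We treat rescalings first.

**Theorem 4.1** *Assume (A1) and (A2). Some rescaling of (1) has a global saddle point if and only if the following hold.*

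(i) *Every solution is rank stable.*

(ii) *Each $\hat\lambda_j$ has constant rank on $S^*$.*

(iii) *Whenever this rank is one and $m_j\ge2$, the map $u_j:S^*\to\mathbb S^{m_j-1}$ is null-homotopic.*

*Proof* Necessity. Condition (i) follows from (Z3) and Theorem 3.1. By Lemma 3.2 and uniqueness of multipliers, $\hat\lambda_j=A_j^T\lambda_j^*$ on $S^*$. The right side maps the contractible space $\mathbb R^n$ into one orbit. This gives (ii) and (iii).

Sufficiency. By (i) and (ii), $S^*$ is a piece. Each orbit is either convex or homeomorphic to $(0,\infty)\times\mathbb S^{m_j-1}$. So by (iii), Lemma 3.4 applies to every block. Take $\eta$ compactly supported and equal to $\hat\mu$ near $S^*$. The resulting rescaling agrees with (1) outside a compact set, so it satisfies (A1). Lemma 3.3 and (Z2) complete the proof. □

**Example 4.1** For $m\ge2$, minimize $(\|x\|^2-2)^2$ subject to $(1,x)\in\mathcal K_{m+1}$. Then $S^*=\mathbb S^{m-1}$, and the multiplier at $x$ is $4(1,-x)$. The antipodal map is not null-homotopic, so no rescaling has a global saddle point. The reformulation $1-\|x\|^2\ge0$ does have one, since with multiplier $2$ its Lagrangian is $(\|x\|^2-1)^2+1$.

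General reformulations are therefore more powerful. The topological obstruction that remains lives on the sets
$$Z_j=\{x\in S^*\mid g_j(x)=0,\ \operatorname{rank}\hat\lambda_j(x)=1\},\qquad m_j\ge2.$$
Let $\mathcal E_j$ be the vector bundle over $Z_j$ with fiber $u_j(x)^\perp\subset\mathbb R^{m_j}$. It is the pullback by $u_j$ of the tangent bundle of $\mathbb S^{m_j-1}$. It is trivial exactly when $u_j$ can be completed to an orthonormal basis continuously on $Z_j$. A bundle over the empty set counts as trivial.

Put $e_+=(1,1,0,\dots,0)$ in a cone of dimension at least three, and $e_+=1$ in $\mathbb R_+$.

**Lemma 4.1** *Let $S$ be a piece on which $\hat\lambda_j$ has rank one.*

(a) *If $m_j\ge2$ and $\mathcal E_j$ is trivial over $Z_j\cap S$, then block $j$ can be straightened near $S$ with $\tilde Q_j=Q_j$ and $\lambda_j^*=e_+$.*

(b) *If $m_j=0$, or if $m_j\ge2$ and $Z_j\cap S=\emptyset$, then it can be straightened with $\lambda_j^*=e_+$ and $\tilde Q_j=\mathcal K_{\tilde m+1}$ for any prescribed $\tilde m\ne1$.*

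*Proof* (a) Near $S$, write $\nu_j=\alpha(1,u)$ with $\alpha>0$ and $\|u\|=1$. Put
$$a=g_j^0+\langle u,\bar g_j\rangle,\qquad b=g_j^0-\langle u,\bar g_j\rangle,\qquad v=\bar g_j-\langle u,\bar g_j\rangle u.$$
Then $\nu_j\circ g_j=\alpha(a,au+v)$, so
$$|a|+\|v\|\le C\|\nu_j\circ g_j\|.\tag{9}$$
On $S$ we have $a=0$, $v=0$ and $g_j=\frac b2(1,-u)$. Hence $b>0$ on $S\setminus Z_j$.

Take a continuous frame of $\mathcal E_j$ over the compact set $Z_j\cap S$. Extend it, approximate it smoothly, project it onto $u^\perp$ and orthonormalize it. This gives, on an open set $V\supset Z_j\cap S$, a smooth matrix $E$ whose columns form an orthonormal basis of $u^\perp$.

Let $s$ be smooth, compactly supported in $V$, and equal to $1$ on an open set $V_0\supset Z_j\cap S$. On the neighborhood $V_0\cup\{b>0\}$ of $S$, define
$$\tilde a=a-(1-s^2)\frac{\|v\|^2}{b},\qquad\tilde g_j=\alpha\left(\frac{\tilde a+b}2,\ \frac{\tilde a-b}2,\ sE^Tv\right).\tag{10}$$
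Here we read $\tilde a=a$ on $V_0$ and $sE^Tv=0$ outside $V$.

On $V_0$ we have $\tilde g_j=Ag_j$, where $A=\alpha\operatorname{diag}(1,[u\ E]^T)\in\operatorname{Aut}(Q_j)$ and $A^Te_+=\nu_j$. So Lemma 3.2 gives (S1)–(S3) there.

Now consider the set $\{b>0\}$. There $g_j\in Q_j$ if and only if $ab\ge\|v\|^2$, and $\tilde g_j\in Q_j$ if and only if $\tilde ab\ge s^2\|v\|^2$. These are the same inequality, so (S1) holds. Furthermore,
$$\langle e_+,\tilde g_j\rangle=\langle\nu_j,g_j\rangle-\alpha(1-s^2)\frac{\|v\|^2}b,\qquad e_+\circ\tilde g_j=\alpha(\tilde a,\tilde a,sE^Tv).$$
Since $\nabla u^Tu=0$, we also have $\nabla\nu_j^Tg_j=a\nabla\alpha+\alpha\nabla u^Tv$. The left side of (7) is thus locally at most $C(|a|+\|v\|)$. By (9) and compactness of $S$, (S3) holds.

At a point of $S\setminus Z_j$ we have $\tilde g_j=\frac{\alpha b}2(1,-1,0)$, so $D(\tilde g_j)=\mathbb R_+e_+$. There (S3) and nondegeneracy give $\nabla\tilde g_j^Te_+=\nabla g_j^T\nu_j\ne0$. This is (S2).

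(b) Take $s=0$ in (10). The last entry of $\tilde g_j$ is then a zero vector, which may be given length $\tilde m-1$. For $\tilde m=0$, use $\tilde g_j=\alpha\tilde a$. If $m_j=0$, use the same formulas with $\alpha=\nu_j$, $a=g_j$, $b=1$ and $v=0$. The verification on $\{b>0\}$ applies in all these cases. □

For $x\in S^*$ and $m\ge2$, define
$$q(x)=\#\{j\mid\operatorname{rank}\hat\lambda_j(x)=1\},\qquad r_m(x)=\#\{j\mid m_j=m,\ \operatorname{rank}\hat\lambda_j(x)=2\}.$$
Let $q_m$ be the largest number of sets $Z_j$ with $m_j=m$ that meet one connected component of $S^*$.

**Theorem 4.2** *Assume (A1) and (A2). Some reformulation of (1) has a global saddle point if and only if the following hold.*

(i) *Every solution is rank stable.*

(ii) *Every bundle $\mathcal E_j$ is trivial.*

(iii) *The functions $q$ and $r_m$, $m\ge2$, are constant on $S^*$, and $\sum_{m\ge2}q_m\le q$.*

*If $S^*$ is connected, then (iii) follows from (i).*

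*Proof* Under (i), the ranks are locally constant on $S^*$, so the sets $Z_j$ are compact. If $S^*$ is also connected, the ranks are constant, and (iii) holds.

*Necessity.* By (Z3), the reformulation has a saddle point $(x,y^*)$ for every $x\in S^*$, with $y^*$ fixed. Theorem 3.1 gives (i).

Let $I=\{i\mid\lambda_i^*\ne0\}$. By Lemma 3.1, for $x\in S^*$ the map $\pi_x$ sends $I$ bijectively onto $\{j\mid\hat\lambda_j(x)\ne0\}$, and
$$\hat\lambda_{\pi_x(i)}(x)=B_i(x)\lambda_i^*.$$
This correspondence preserves ranks, and it preserves the dimension of rank-two blocks. Thus $q$ and $r_m$ are constant.

For $i\in I$, put $S_{ij}=\{x\in S^*\mid\pi_x(i)=j\}$. By (6) and nondegeneracy, $x\in S^*$ lies in $S_{ij}$ if and only if
$$P(x)\nabla\tilde g_i(x)^T\lambda_i^*=P(x)\nabla g_j(x)^T\hat\lambda_j(x).$$
So the sets $S_{ij}$ are closed. For fixed $i$ they partition $S^*$, and hence $\pi_x|_I$ is constant on each component of $S^*$.

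If $Z_j$ meets a component, then the index $i$ matched with $j$ on that component has $\operatorname{rank}\lambda_i^*=1$ and $\tilde m_i=m_j$, by Lemma 3.1(a). The reformulation therefore has at least $q_m$ blocks of dimension $m+1$ with rank-one multiplier. Summing over $m$ gives (iii).

The set $Z_j$ is the disjoint union of the compact sets $Z_j\cap S_{ij}$, $i\in I$. On each of them $B_i(x)\in\operatorname{Aut}(Q_j)$. It depends continuously on $x$ by (6), because $P\nabla g_j^T$ is injective there.

For $\lambda\in\partial Q_j\setminus\{0\}$, let $H_\lambda$ be the tangent hyperplane of $\partial Q_j$ at $\lambda$. The automorphism $B_i(x)$ induces an isomorphism
$$H_{\lambda_i^*}/\mathbb R\lambda_i^*\ \longrightarrow\ H_{\hat\lambda_j(x)}/\mathbb R\hat\lambda_j(x).$$
The left side is a fixed vector space. The right side is identified with $u_j(x)^\perp$, since $H_{\hat\lambda_j(x)}=\mathbb R\hat\lambda_j(x)\oplus(\{0\}\times u_j(x)^\perp)$. This trivializes $\mathcal E_j$ over each $Z_j\cap S_{ij}$, and (ii) follows.

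*Sufficiency.* In a compact Hausdorff space, every neighborhood of a component contains an open and closed neighborhood of it. So each component of $S^*$ has an open and closed neighborhood on which all ranks are constant and which misses every $Z_j$ that the component misses. Take a finite subcover and make it disjoint. We obtain a partition of $S^*$ into pieces $S_1,\dots,S_N$, each of which meets at most $q_m$ sets $Z_j$ with $m_j=m$.

Fix the following list of cones and multipliers:

1. for each $m\ge2$, $r_m$ copies of $\mathcal K_{m+1}$ with multiplier $e$;
2. for each $m\ge2$, $q_m$ copies of $\mathcal K_{m+1}$ with multiplier $e_+$;
3. $q-\sum_mq_m$ copies of $\mathbb R_+$ with multiplier $1$;
4. one copy of each $Q_j$ with multiplier $0$.

Let $\tilde{\mathcal K}$ be the product of these cones and $\lambda^*$ the combined multiplier. Near each $S_k$, assign the blocks of (1) to the list as follows.

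- The rank-two blocks fill the places of the first kind. They are straightened by Lemma 3.4, since $\operatorname{int}Q_j$ is convex.
- The rank-one blocks with $m_j\ge2$ and $Z_j\cap S_k\ne\emptyset$ take distinct places of the second kind, of their own dimension. They are straightened by (ii) and Lemma 4.1(a).
- The other rank-one blocks fill exactly the remaining places of the second and third kinds. They are straightened by Lemma 4.1(b).
- Each rank-zero block goes unchanged to its own place of the fourth kind. Unused places of that kind receive the constant map $e$.

Choose disjoint neighborhoods of the pieces on which these maps and $\hat\mu$ are defined and (S1) holds. On their union $U$ we obtain a smooth map $G$ with
$$F\cap U=\{x\in U\mid G(x)\in\tilde{\mathcal K},\ h(x)=0\}.$$
Let $\chi:\mathbb R^n\to[0,1]$ be smooth, compactly supported in $U$, and equal to $1$ near $S^*$. Consider
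$$\min\ f+\chi\langle\hat\mu,h\rangle\quad\text{s.t.}\quad\chi G\in\tilde{\mathcal K},\qquad g_j+\chi e\in Q_j\ \ (j=1,\dots,J),\qquad h=0.\tag{11}$$
Every point of $F$ is feasible for (11). Conversely, let $x$ be feasible for (11), so that $h(x)=0$. If $\chi(x)>0$, the first constraint gives $x\in F$. If $\chi(x)=0$, the second group of constraints does.

That second group is inactive on $S^*$. By Lemma 3.3, problem (11) is a reformulation, and $\lambda^*$, padded with zeros, gives a local saddle point at every solution. Outside a compact set, (11) is (1) together with the constraint $0\in\tilde{\mathcal K}$. So it satisfies (A1), and (Z2) gives a global saddle point. □

Under strict complementarity the criterion depends only on the shape of the feasible set at the solutions. No second-order condition is needed.

**Corollary 4.1** *Assume (A1), (A2) and strict complementarity at every solution. Some reformulation has a global saddle point if and only if the cones $T_F(x)$, $x\in S^*$, are all linearly isomorphic. This is always the case when $S^*$ is connected.*

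*Proof* Proposition 3.1 gives condition (i) of Theorem 4.2, and all the sets $Z_j$ are empty. So the criterion reduces to the constancy of $q$ and the $r_m$. By the reduction in Section 2,
$$T_F(x)\cong\mathbb R^{d}\times\mathbb R_+^{q(x)}\times\prod_{m\ge2}\mathcal K_{m+1}^{\,r_m(x)},$$
and the total dimension is $n-l$. The numbers $q(x)$ and $r_m(x)$ determine the isomorphism type. They are also determined by it, as in the proof of Lemma 3.1. □

Bott and Milnor [3] and Kervaire [13] proved that, for $m\ge2$, the tangent bundle of $\mathbb S^{m-1}$ is trivial if and only if $m\in\{2,4,8\}$. In these cases complex, quaternion and octonion multiplication supply the frames. The next example realizes this bundle as $\mathcal E_1$.

**Example 4.2** For $m\ge2$ and $x=(t,z)\in\mathbb R^m\times\mathbb R^{m+1}$, consider
$$\min\ z^0+\langle t,\bar z\rangle+\|z\|^2+(\|t\|^2-1)^2\quad\text{s.t.}\quad z\in\mathcal K_{m+1}.\tag{12}$$
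The objective is coercive and the constraint map is a linear surjection, so (A1) and (A2) hold. At feasible points,
$$z^0+\langle t,\bar z\rangle\ge(1-\|t\|)\|\bar z\|\ge-\big|\|t\|^2-1\big|\,\|z\|.$$
Hence $f\ge\frac12\|z\|^2+\frac12(\|t\|^2-1)^2$ on $F$. It follows that $S^*=\mathbb S^{m-1}\times\{0\}$ and that quadratic growth holds.

The multiplier at $(t,0)$ is $(1,t)$, so every solution is rank stable by Proposition 3.1(b). Moreover, $Z_1=S^*$ and $u_1(t,0)=t$. Thus $\mathcal E_1$ is the tangent bundle of $\mathbb S^{m-1}$. By Theorem 4.2, *problem (12) has a reformulation with a global saddle point if and only if $m\in\{2,4,8\}$.* For $m=3$ the obstruction is the hairy ball theorem.

**Corollary 4.2** *Assume (A1) and (A2), and let $S^*$ be connected. Suppose that, for each $x^*\in S^*$, some reformulation has a local saddle point at $x^*$. If all cones in (1) have dimension $1$, $2$, $3$, $5$ or $9$, then some reformulation has a global saddle point. For every other dimension, this conclusion fails for a problem with a single cone of that dimension.*

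*Proof* After splitting the two-dimensional cones, we have $m_j\in\{0,2,4,8\}$. Each $\mathcal E_j$ is then the pullback of a trivial bundle, and Theorems 3.1 and 4.2 apply. The last statement follows from Example 4.2 and Theorem 3.1. □

**Remark 4.1** By [18, Theorem 4.1], a problem with $S^*\neq\emptyset$ has a global saddle point exactly when some multiplier supports an exact penalty representation. Under (A1) and (A2), Theorems 4.1 and 4.2 therefore also decide when such a representation can be obtained by rescaling or by reformulation.
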